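# The Thermodynamic Cost of Chaos in Langevin Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much entropy must a noisy system produce in order to be chaotic? We consider overdamped Langevin dynamics with additive noise and a smooth, possibly time-dependent force with bounded derivatives. We prove thermodynamic bounds on the growth of tangent volumes, with constants that depend neither on the dimension nor on those derivatives. In any steady state with finite moments, the sum $h$ of the positive Lyapunov exponents obeys $h\le\frac54\dot S+\Gamma$, where $\dot S$ is the entropy production rate and $\Gamma$ the phase-space contraction rate. If the steady state is log-concave, then $h\le\dot S$. We find the exact cost for a particle in a planar harmonic trap of stiffness $\gamma$, stirred by forces that preserve its Boltzmann distribution. There, the infimum of $\dot S$ over chaotic steady states is $4\gamma$, and the infimum of the heat needed to reach a mean logarithmic stretching $L$ in time $\tau$ is $4k_BT(L+\gamma\tau)$.

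---

*Introduction.* Entropy production limits the precision of currents and the speed of transformations [1]. It is natural to ask whether it also limits chaos. Pham, Alonso and Proesmans [2] studied this for a noisy random neural network, a variant of the model in [3]. Using dynamical mean field theory and the criterion of [4], they found that chaos sets in when the entropy production rate per neuron equals one. They asked whether there are universal thermodynamic constraints at the onset of chaos, and which protocol produces chaos with the least heat.

Later work has computed entropy production in other random networks [5], mean-field Lyapunov spectra [6], and fluctuations of entropy production along a period-doubling route [7]. General inequalities are available in different settings. Dissipation has been related to Kolmogorov–Sinai entropy in driven Hamiltonian systems [8]. Lyapunov exponents can be bounded through the Jacobian of the force [9,10], but the Jacobian can be arbitrarily large at fixed dissipation. Regularization by noise gives derivative-free estimates on the tangent flow [11], under size conditions on the force over the whole phase space.

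The closest result is the identity of Bedrossian, Blumenthal and Punshon-Smith [12] between the top exponent and a Fisher information. They used it for lower bounds. For incompressible flow in $N$ dimensions, that identity and the Cauchy–Schwarz inequality also give $\lambda_1\lesssim N\dot S$. The factor $N$ makes such an estimate ineffective for large systems.

This letter has two aims. The first is to bound every partial sum of Lyapunov exponents by thermodynamic quantities, with absolute constants. This holds at finite $N$ and needs no mean-field limit or disorder average. The second is to determine the optimal constant, and asymptotically optimal protocols, for stirred traps in two dimensions.

*Model.* We consider

$$dx=F(x,t)\,dt+\sigma\,dW,\qquad \kappa\equiv\sigma^2/2=k_BT>0,\tag{1}$$

on $\mathbb R^N$ or on the torus $(\mathbb R/2\pi\mathbb Z)^N$. The density of $x_t$ is $p(x,t)$. Two assumptions hold throughout:

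* $F$ is smooth, and its $x$-derivatives of every order $\ge1$ are bounded on bounded time intervals.
* The initial density $p_0$ is *regular*: it is smooth and positive, and $|x|$ and all ratios $\partial^\alpha p_0/p_0$ have finite moments of all orders.

A *steady state* means a time-independent force together with a stationary law whose moments are all finite. Such a law is automatically regular (Appendix A). The network of [2],

$$F_i(x)=-x_i+f\Big(\sum_{j\ne i}J_{ij}x_j\Big),\tag{2}$$

has a steady state for every matrix $J$, since its force is a bounded perturbation of $-x$. Here $f$ is $\tanh$ or any other smooth function that is bounded together with its derivatives.

We write $\langle\cdot\rangle$ for expectation, $|\cdot|$ for the Euclidean or Frobenius norm, $\|g\|^2=\langle|g|^2\rangle$, $A:B=\operatorname{tr}A^TB$ and $(\nabla F)_{ij}=\partial_jF_i$.

Infinitesimal perturbations, taken at fixed noise, obey $\dot V_t=\nabla F(x_t,t)V_t$. Let $V_0$ be a uniformly random orthonormal $N\times k$ frame, independent of everything else. We measure stretching by the mean logarithmic $k$-volume

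$$L_k(\tau)=\tfrac12\big\langle\ln\det V_\tau^TV_\tau\big\rangle .\tag{3}$$

Steady states are ergodic because the noise is nondegenerate. The multiplicative ergodic theorem and bounded convergence then give $L_k(\tau)/\tau\to\Lambda_k\equiv\lambda_1+\dots+\lambda_k$, where $\lambda_1\ge\dots\ge\lambda_N$ are the Lyapunov exponents. The state is *chaotic* if $\lambda_1>0$. We denote the number of positive exponents by $n_+$ and their sum by $h$. On the torus, $h$ is the Kolmogorov–Sinai entropy of the random flow [13].

*Entropy production rate.* In units of $k_B$, the mean total entropy production rate is [14]

$$\dot S=\frac{\|v\|^2}{\kappa},\qquad v=F-\kappa\nabla\ln p .\tag{4}$$

In a steady state $\nabla\cdot(pv)=0$, so $v$ is orthogonal to gradients. In particular $\langle v\cdot\nabla\ln p\rangle=0$, which identifies the phase-space contraction rate as

$$\Gamma\equiv-\langle\nabla\cdot F\rangle=\kappa\|\nabla\ln p\|^2 .\tag{5}$$

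For the network (2), $\Gamma=N$.

*Variational bound on stretching.* The classical trace formula [9] expresses the growth rate of a $k$-volume as $\Pi:\nabla F$, where $\Pi$ projects onto the tangent plane being followed. Our main tool shows that noise penalizes any rapid dependence of this plane on position.

**Proposition.** *For each $1\le k\le N$ there is a field $Q(x,t)$ of symmetric matrices, with $0\le Q\le1$ and $\operatorname{tr}Q=k$, such that for all $\tau$*

$$L_k(\tau)\le\int_0^\tau\Big(\langle Q:\nabla F\rangle-\frac\kappa4\|\nabla Q\|^2\Big)dt .\tag{6}$$

*The field is smooth in $x$, and its $x$-derivatives have finite moments of all orders.*

In Appendix A we prove this by measuring volumes in a position-dependent metric, chosen to maximize a penalized conditional stretching. Selecting a metric by convexity on the space of positive matrices is an idea from robust statistics and the theory of linear cocycles [15]. The new point is that diffusion produces the negative term in Eq. (6). That term allows us to move the derivative off the force.

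*Thermodynamic bounds.* Choose any smooth reference potential $\Phi(x,t)$ with $\operatorname{Hess}\Phi\ge\gamma(t)\ge0$, such that $\Phi$ and its first two $x$-derivatives have finite moments of all orders. The choice $\Phi=0$ is always allowed. The mismatch between $p$ and $e^{-\Phi/\kappa}$ is measured by the relative Fisher information

$$\mathcal I=\kappa\,\big\|\nabla\ln p+\nabla\Phi/\kappa\big\|^2 .\tag{7}$$

In Appendix B we prove the following.

**Theorem 1.** *For every such $\Phi$, every $1\le k\le N$ and every $\tau>0$,*

$$L_k(\tau)\le\int_0^\tau\Big[\Big(\sqrt{\dot S}+\tfrac32\sqrt{\mathcal I}\Big)^2-\tfrac34k\gamma\Big]dt .\tag{8}$$

*In a steady state, with $\Phi$ and $\gamma$ independent of time,*

$$\Lambda_k\le\dot S+\mathcal I+\sqrt{\mathcal I(\dot S+\mathcal I)}-\tfrac34k\gamma .\tag{9}$$

*Moreover, every steady state satisfies*

$$h\le\tfrac54\dot S+\Gamma .\tag{10}$$

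Suppose the steady state is log-concave, with $\operatorname{Hess}(-\kappa\ln p)\ge\gamma\ge0$. Then $\Phi=-\kappa\ln p$ gives $\mathcal I=0$, and

$$\dot S\ge h+\tfrac34\gamma\,n_+ .\tag{11}$$

For $\gamma>0$, chaos is therefore impossible below the threshold $\dot S=\frac34\gamma$, in every dimension. Each further unstable direction raises the lower bound by at least the same amount. Interpolating Eq. (9) in $k$ also bounds the Kaplan–Yorke dimension of such a state by $4\dot S/(3\gamma)$.

Equation (8) can be an equality. Take $F=-x/(2t+2)$, let $p$ be the centered Gaussian with covariance $\kappa(t+1)$, and set $\Phi=-\kappa\ln p$. Then $\gamma=1/(t+1)$, $\dot S=N\gamma/4$ and $\dot L_N=-N\gamma/2$.

*Recurrent networks.* For the network (2), Theorem 1 constrains chaos through the two observables studied in [2], namely $\dot s=\dot S/N$ and $C_0=\langle|x|^2\rangle/N$. In the steady state, for every $N$ and every $J$,

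$$\frac hN\le\frac54\dot s+1,\qquad\quad \frac hN+\frac{3\sigma^2}{8C_0}\frac{n_+}{N}\le\frac32\dot s+2\Big(1-\frac{\sigma^2}{2C_0}\Big).\tag{12}$$

In particular, $h\le\frac94\dot S$ whenever $\dot s\ge1$, which is the regime identified as chaotic in [2]. If $|f|\le1$, we also obtain $h+\frac34n_+\le4N/\sigma^2$. None of these bounds involves the size of the couplings or the steepness of $f$.

*Stirred traps and optimal protocols.* By a *stirred trap* we mean a system with

$$F=-\gamma x+v(x,t),\qquad p\propto e^{-\gamma|x|^2/2\kappa},\qquad\nabla\cdot(pv)=0 .\tag{13}$$

Here either $\gamma>0$ on $\mathbb R^N$, or $\gamma=0$ on the torus. The second case is a Brownian tracer in an arbitrary smooth incompressible flow. The distribution never changes, so the mean heat released is $\mathcal Q=k_BT\int_0^\tau\dot S\,dt$. Appendix C proves the following.

**Theorem 2.** *For every stirred trap and every $1\le k\le N$,*

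$$\mathcal Q\ge2k_BT\,\big(L_k(\tau)+k\gamma\tau\big).\tag{14}$$

*For $N=2$,*

$$\mathcal Q\ge4k_BT\,\big(L_1(\tau)+\gamma\tau\big).\tag{15}$$

The planar bound is approached by a static force made of four fine shears. Let $q$ range over $(1,0),(0,1),(1,1),(1,-1)$. Let $\chi\not\equiv0$ be smooth and compactly supported (constant on the torus), and put $\nabla^\perp=(-\partial_2,\partial_1)$. For integers $K\ge1$, define

$$v_K(x)=\frac1{Kp}\nabla^\perp\big[p(x)\chi(x)\psi(Kx)\big],\qquad\psi(y)=\sum_q\frac{\cos(q\cdot y)}{|q|}.\tag{16}$$

These fields satisfy $\nabla\cdot(pv_K)=0$. They are analyzed in Appendix D.

**Theorem 3.** *Let $N=2$ and $\dot S_0=2\langle\chi^2\rangle/\kappa$. As $K\to\infty$, uniformly in $\tau$,*

$$\dot S=\dot S_0+O(K^{-1}),\qquad L_1(\tau)=\Big(\frac{\dot S_0}4-\gamma\Big)\tau+O\Big(\frac{1+\tau}K\Big).\tag{17}$$

*Consequently, among planar stirred traps with given $\gamma$ and $T$, for all $\tau>0$ and $L\ge-\gamma\tau$,*

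$$\inf_{L_1(\tau)\ge L}\mathcal Q=4k_BT\,(L+\gamma\tau),\qquad\quad\inf_{\text{steady},\ \lambda_1>0}\dot S=4\gamma .\tag{18}$$

Thus chaos in a planar stirred trap has an exact dissipation threshold. Like the mean-field value in [2], it does not depend on temperature. Time-dependent stirring does not lower the infimum of the heat. For $k\le N/2$, one can combine $k$ independent planar copies with $N-2k$ unstirred coordinates. This shows that the constant 2 in Eq. (14) cannot be replaced by any number above 4.

*Conclusions.* In overdamped systems with additive noise, entropy production and phase-space contraction together bound the rate of chaos, with no loss in high dimension. The contraction term can be dropped for log-concave states. For planar stirred traps, each additional e-fold of stretching costs $4k_BT$ at best.

The bounds are necessary conditions for chaos. They do not prove that the random network of [2] becomes chaotic exactly at $\dot s=1$, and they are loose when $\dot S$ diverges at fixed force as $\sigma\to0$. We have also not determined the best constant in Eq. (14) for $N\ge3$, which lies between 2 and 4.

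---

## Appendix A: Derivation of Eq. (6)

### Regularity

Let $\varphi_t$ be the random flow of Eq. (1) and $M_t=\nabla\varphi_t(x_0)$, so that $V_t=M_tV_0$. Because the noise is additive, all $x$-derivatives of $\varphi_t^{\pm1}$ of order $\ge1$ have deterministic bounds on bounded time intervals. For smooth $g$, a change of variables gives

$$p(x,t)\big\langle g(M_t,V_0)\,\big|\,x_t=x\big\rangle=\Big\langle p_0(\varphi_t^{-1}x)\,\det\nabla\varphi_t^{-1}(x)\;g\big(\nabla\varphi_t(\varphi_t^{-1}x),V_0\big)\Big\rangle .$$

All derivatives of $p_0$ are integrable, hence bounded by Sobolev embedding. The right-hand side is therefore smooth in $x$, with derivatives continuous in $t$. Its derivative of order $\alpha$ is at most

$$C\,p(x,t)\sum_{|\beta|\le|\alpha|}\big\langle\,|\partial^\beta p_0/p_0|(x_0)\;\big|\;x_t=x\big\rangle .$$

By Jensen's inequality, $p(\cdot,t)$ stays regular, and the $x$-derivatives of these conditional averages have all moments, locally uniformly in $t$. The function $\ln p$ has all moments too, since $p$ is a Schwartz function. These facts justify every differentiation under an integral and every integration by parts below.

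To see that a steady state is regular, we use Malliavin's integration-by-parts formula [16, Prop. 2.1.4]. If a random vector is smooth in the Malliavin sense and its inverse Malliavin matrix has all moments, then $\langle\partial^\alpha g(x_1)\rangle=\langle g(x_1)H_\alpha\rangle$ for a weight $H_\alpha$ with all moments. Here the Malliavin derivatives of $x_1$ and its inverse Malliavin matrix have deterministic bounds, uniform in $x_0$. Hence $\partial^\alpha p=\pm p\,\langle H_\alpha\,|\,x_1=x\rangle$, which gives smoothness and the moment bounds. Positivity follows from the strong maximum principle.

### Two convexity estimates

Write a positive definite matrix as $P=e^{2Z}$, with $Z$ symmetric, and define

$$\ell(P,V)=\tfrac12\ln\det V^TPV,\qquad\Psi(P)=\frac kN\operatorname{tr}Z+|Z|^2 .$$

We differentiate along the curves $P_r=e^Ze^{2rD}e^Z$, with $D$ symmetric. Primes denote derivatives at $r=0$. Any two positive definite matrices are joined by such a curve. By polar decomposition, shifting the origin of $r$ gives a curve of the same form, with $D$ orthogonally conjugated.

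Let $\Pi$ be the orthogonal projection onto the range of $e^ZV$, and let $E$ be an orthonormal frame of that range. Up to a constant, $\ell(P_r,V)=\frac12\operatorname{tr}\ln(E^Te^{2rD}E)$. Expanding to second order gives

$$\ell'=\Pi:D,\qquad\ell''=2\,|(1-\Pi)D\Pi|^2\le|D|^2 .\tag{A1}$$

For $\Psi$, work in an eigenbasis of $Z$ with eigenvalues $z_a$. There $P'_{ab}=2e^{z_a+z_b}D_{ab}$ and $P''=4e^ZD^2e^Z$. The divided-difference formula for matrix functions gives

$$Z'_{ab}=\frac{z_a-z_b}{\sinh(z_a-z_b)}D_{ab},\qquad\text{so}\qquad|Z'|\le|D|,\quad\operatorname{tr}Z'=\operatorname{tr}D .\tag{A2}$$

Quotients are extended by continuity when $z_a=z_b$. The same formula, applied to $|Z|^2=\frac14\operatorname{tr}\ln^2P$, gives

$$(|Z|^2)''=\sum_{a,b}\Big[2(z_a+z_b)+4\frac{z_ae^{2z_b}-z_be^{2z_a}}{e^{2z_a}-e^{2z_b}}\Big]D_{ab}^2=2\sum_{a,b}(z_a-z_b)\coth(z_a-z_b)\,D_{ab}^2 .$$

Since $\operatorname{tr}Z=\frac12\ln\det P$ is affine in $r$, we conclude that

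$$\Psi'=\Big(\frac kN+2Z\Big):D,\qquad\Psi''\ge2|D|^2 .\tag{A3}$$

### The optimal metric

Define

$$\Theta(x,t,P)=\big\langle\ell(P,V_t)\,\big|\,x_t=x\big\rangle-\Psi(P).$$

By Eqs. (A1) and (A3), $\Theta''\le-|D|^2$ along every curve above. So $\Theta$ tends to $-\infty$ as $|Z|\to\infty$, and it has a unique critical point $P(x,t)$, which is a nondegenerate maximum. The critical-point equation reads

$$Q\equiv\frac kN+2Z(x,t)=\big\langle\Pi\,\big|\,x_t=x\big\rangle .\tag{A4}$$

Thus $0\le Q\le1$ and $\operatorname{tr}Q=k$. In particular, $Z$ is bounded and traceless. By the implicit function theorem and the uniform bound on $\Theta''$, the field $Q$ is smooth in $x$ and its derivatives have all moments.

Define $D_j$ by $\partial_jP=2e^ZD_je^Z$. Let $\partial_P$ denote differentiation in the linear space of symmetric matrices, and set

$$H_j=-\partial_P^2\Theta\,[\partial_jP,\partial_jP].$$

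At a critical point, the Hessian can be computed along any curve with the given tangent. Using Eq. (A2), we get

$$H_j\ge|D_j|^2\ge\tfrac14|\partial_jQ|^2 .\tag{A5}$$

Differentiating $\partial_P\Theta(x,t,P(x,t))=0$ in $x_j$ gives a second expression,

$$H_j=(\partial_{x_j}\partial_P\Theta)[\partial_jP].\tag{A6}$$

### Evolution of the maximum

Put $A=\nabla F$. For fixed $P$ we have $\frac d{dt}\ell(P,V_t)=\partial_P\ell\,[A^TP+PA]$. Apply Itô's formula to $g(x_t)\big(\ell(P,V_t)-\Psi(P)\big)$ for test functions $g$. This shows that $Y=p\,\Theta$ satisfies

$$\partial_tY=\kappa\Delta_xY-\nabla_x\cdot(FY)+p\,\partial_P(\Theta+\Psi)[A^TP+PA].\tag{A7}$$

The equation holds classically, since its right-hand side is continuous.

At the maximizer, $\partial_P\Theta=0$. The tangent vector $A^TP+PA$ corresponds to $D$ equal to the symmetric part of $e^ZAe^{-Z}$. Since $Q$ commutes with $Z$, Eq. (A3) shows that the last term of Eq. (A7) is

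$$p\operatorname{tr}(Qe^ZAe^{-Z})=p\;Q:\nabla F .$$

Now let $m(x,t)=Y(x,t,P(x,t))$. Its first derivatives in $x$ and $t$ equal those of $Y$ at fixed $P$. By Eq. (A6), $\Delta m=\Delta_xY+p\sum_jH_j$. Hence

$$\partial_tm=\kappa\Delta m-\nabla\cdot(Fm)+p\Big(Q:\nabla F-\kappa\sum_jH_j\Big).$$

At $t=0$ the frame is orthonormal and isotropic, so $P=1$ solves Eq. (A4) and $m=0$. At $t=\tau$, comparison with $P=1$ gives $\int m\,dx\ge L_k(\tau)$. Integrating over space and time yields

$$L_k(\tau)\le\int_0^\tau\Big\langle Q:\nabla F-\kappa\sum_jH_j\Big\rangle dt .\tag{A8}$$

Together with Eq. (A5), this proves Eq. (6). ∎

## Appendix B: Derivation of Eqs. (8)–(12)

For a vector field $w$, let $\operatorname{div}_pw=p^{-1}\nabla\cdot(pw)$. On a symmetric matrix field $U$ this operator acts row by row, so that $\langle U:\nabla w\rangle=-\langle w\cdot\operatorname{div}_pU\rangle$.

The commutation rule is $\partial_i\operatorname{div}_pw=\operatorname{div}_p\partial_iw+\sum_jw_j\partial_i\partial_j\ln p$. With two integrations by parts, it gives the classical weighted Bochner identity

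$$\|\operatorname{div}_pw\|^2=\sum_{i,j}\langle\partial_iw_j\,\partial_jw_i\rangle-\langle w^T(\operatorname{Hess}\ln p)\,w\rangle .\tag{B1}$$

Summing over the rows of $U$,

$$\|\operatorname{div}_pU\|^2\le\|\nabla U\|^2-\langle U^2:\operatorname{Hess}\ln p\rangle .\tag{B2}$$

We have no pointwise control of $\operatorname{Hess}\ln p$. The next lemma removes it without introducing a factor of $N$. Put $s=\nabla\ln p+\nabla\Phi/\kappa$, so that $\mathcal I=\kappa\|s\|^2$.

**Lemma.** *Let $U$ be a smooth symmetric matrix field with $-1\le U\le1$, whose derivatives have all moments. Then*

$$\|\operatorname{div}_pU\|\le y+\|s\|,\qquad y^2\equiv\|\nabla U\|^2+\kappa^{-1}\langle U^2:\operatorname{Hess}\Phi\rangle .\tag{B3}$$

*Proof.* Take $\theta,c\in(0,1)$ with $\theta^2+c^2=1$, and set

$$U_1=\theta U,\qquad U_2=1-\sqrt{1-\theta^2U^2}.$$

These fields satisfy

$$U_1^2+U_2^2=2U_2\le\frac{2\theta^2}{1+c}U^2\le\frac{\theta^2}{c^2}U^2 .$$

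The scalar function defining $U_2$ has Lipschitz constant $\theta^2/c$ on $[-1,1]$. The divided-difference formula therefore gives

$$|\nabla U_1|^2+|\nabla U_2|^2\le\Big(\theta^2+\frac{\theta^4}{c^2}\Big)|\nabla U|^2=\frac{\theta^2}{c^2}|\nabla U|^2 .$$

Add Eq. (B2) for $U_1$ and $U_2$. Substitute $-\operatorname{Hess}\ln p=\kappa^{-1}\operatorname{Hess}\Phi-\nabla s$ and use $\operatorname{Hess}\Phi\ge0$. This yields

$$\theta^2\|\operatorname{div}_pU\|^2+\|\operatorname{div}_pU_2\|^2\le\frac{\theta^2}{c^2}y^2-2\langle U_2:\nabla s\rangle .$$

The last term equals $2\langle s\cdot\operatorname{div}_pU_2\rangle$, which is at most $\|s\|^2+\|\operatorname{div}_pU_2\|^2$. Hence $\|\operatorname{div}_pU\|^2\le y^2/c^2+\|s\|^2/\theta^2$. The infimum over $\theta$ is $(y+\|s\|)^2$. ∎

### Equations (8) and (9)

Write $F=G-\nabla\Phi$, where $G=v+\kappa s$. Apply the lemma with $U=Q$. The integrand of Eq. (6) is then at most

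$$\|G\|\,(y+\|s\|)-\frac\kappa4y^2-\big\langle(Q-\tfrac14Q^2):\operatorname{Hess}\Phi\big\rangle .$$

We have $Q-\frac14Q^2\ge\frac34Q$ and $\operatorname{tr}Q=k$. Maximizing over $y$ therefore bounds the integrand by

$$\mathcal A+\sqrt{\mathcal A\,\mathcal I}-\tfrac34k\gamma,\qquad\mathcal A\equiv\|G\|^2/\kappa .\tag{B4}$$

The triangle inequality gives $\sqrt{\mathcal A}\le\sqrt{\dot S}+\sqrt{\mathcal I}$. Equation (8) follows from $(a+b)(a+2b)\le(a+\frac32b)^2$.

In a steady state, $v$ is orthogonal to the gradient $s$, so $\mathcal A=\dot S+\mathcal I$. Dividing Eq. (6) by $\tau$ and letting $\tau\to\infty$ gives Eq. (9). That equation also holds trivially for $k=0$. Equation (11) is the case $\mathcal I=0$, $k=n_+$.

### Equation (10)

Take $\Phi=0$. In a steady state, Eq. (5) gives $\kappa\|s\|^2=\Gamma$ and $\|F\|^2/\kappa=\dot S+\Gamma$. The lemma with $U=2Q-1$ gives

$$\langle Q:\nabla F\rangle=-\tfrac12\Gamma-\tfrac12\langle F\cdot\operatorname{div}_pU\rangle\le-\tfrac12\Gamma+\|F\|\,\|\nabla Q\|+\tfrac12\|F\|\,\|s\| .$$

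Insert this in Eq. (6) and maximize over $\|\nabla Q\|$. For every $k$,

$$\Lambda_k\le\dot S+\tfrac12\Gamma+\tfrac12\sqrt{\Gamma(\dot S+\Gamma)}\le\tfrac54\dot S+\Gamma .$$

This completes the proof of Theorem 1. ∎

### Equation (12)

The first inequality is Eq. (10) with $\Gamma=N$. For the second, take $\Phi=\gamma|x|^2/2$ with $\gamma=\kappa/C_0$. Since $\langle x\cdot\nabla\ln p\rangle=-N$,

$$\mathcal I=N-2\gamma N+\gamma^2NC_0/\kappa=N(1-\gamma).$$

Now use Eq. (9) with $k=n_+$ and $\sqrt{\mathcal I(\dot S+\mathcal I)}\le\mathcal I+\dot S/2$.

Finally, suppose $|f|\le1$ and take $\Phi=|x|^2/2$. Then $\mathcal I\le\mathcal A\le N/\kappa$, and Eq. (B4) gives $h+\frac34n_+\le2N/\kappa=4N/\sigma^2$.

## Appendix C: Derivation of Eqs. (14) and (15)

### Any dimension

For a stirred trap, the field $v$ in Eq. (13) coincides with the one in Eq. (4). We claim that every symmetric matrix field $U$ with $\|U\|,\|\nabla U\|<\infty$ satisfies

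$$|\langle U:\nabla v\rangle|\le\frac1{\sqrt2}\|v\|\,\|\nabla U\| .\tag{C1}$$

Let $a=\gamma/\kappa$. The adjoint of $\partial_j$ in $L^2(p)$ is $\partial_j^*=-\partial_j+ax_j$. Expand all fields in eigenspaces of $\sum_j\partial_j^*\partial_j$, labeled by the eigenvalue $\mu$. These consist of Hermite polynomials, or of Fourier modes on the torus.

The operator $\partial_j$ lowers $\mu$ by $a$, and $\partial_j^*$ raises it by $a$. Each component $v_\mu$ therefore satisfies $\operatorname{div}_pv_\mu=0$ separately. In particular $v_0=0$ if $a>0$. By Eq. (B1),

$$\sum_{i,j}\langle\partial_iv_{\mu,j}\,\partial_jv_{\mu,i}\rangle=-a\|v_\mu\|^2,\qquad\text{while}\qquad\|\nabla v_\mu\|^2=\mu\|v_\mu\|^2 .$$

So the symmetric part of $\nabla v_\mu$ has squared norm $\frac12(\mu-a)\|v_\mu\|^2$, and it lies in the eigenspace $\mu-a$. Consequently,

$$|\langle U:\nabla v\rangle|\le\sum_{\mu\ge a}\sqrt{\tfrac12(\mu-a)}\;\|U_{\mu-a}\|\,\|v_\mu\| .$$

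The Cauchy–Schwarz inequality and $\|\nabla U\|^2=\sum_\nu\nu\|U_\nu\|^2$ prove Eq. (C1).

The integrand of Eq. (6) is now at most

$$-k\gamma+\frac1{\sqrt2}\|v\|\,\|\nabla Q\|-\frac\kappa4\|\nabla Q\|^2\le-k\gamma+\frac{\|v\|^2}{2\kappa}.$$

This proves Eq. (14).

### Two dimensions

Let $N=2$ and $k=1$, and put $\tilde L=L_1(\tau)+\gamma\tau$. Equation (A8) becomes

$$\tilde L\le\int_0^\tau\Big\langle Q:\nabla v-\kappa\sum_jH_j\Big\rangle dt .\tag{C2}$$

We combine this with a lower bound on $\tilde L$, which is a finite-time form of the identity in [12].

Let $n=(\cos\vartheta,\sin\vartheta)$ be the direction of $V_t$. Let $\rho(\vartheta|x,t)$ be its conditional density with respect to $d\vartheta/2\pi$. This is a conditional average of a smooth positive function of $M_t$, so the regularity statements of Appendix A apply. Define

$$I_j(x,t)=\big\langle(\partial_{x_j}\ln\rho)^2\,\big|\,x_t=x\big\rangle .$$

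The angle moves with velocity $\omega=n^\perp\cdot(\nabla F)n$, and $\partial_\vartheta\omega=\nabla\cdot F-2\,n\cdot(\nabla F)n$. The joint density $p\rho$ obeys the Fokker–Planck equation of $p$ with the additional term $-\partial_\vartheta(\omega p\rho)$. Subtracting the entropy balances of $p\rho$ and $p$ gives

$$\frac d{dt}\langle\ln\rho\rangle=-\kappa\sum_j\langle I_j\rangle-\langle\partial_\vartheta\omega\rangle=-\kappa\sum_j\langle I_j\rangle+2\dot L_1+2\gamma .$$

Here we used $\langle\nabla\cdot v\rangle=0$, which is Eq. (C1) with $U=1$. The relative entropy $\langle\ln\rho\rangle$ vanishes initially and is never negative. Therefore

$$\tilde L\ge\frac\kappa2\int_0^\tau\sum_j\langle I_j\rangle\,dt .\tag{C3}$$

Next, set $\alpha_j=\Pi:D_j$ and $\beta_j=\langle\alpha_j^2\,|\,x_t=x\rangle$. Since $Z$ is traceless, so is $D_j$. For a traceless symmetric $2\times2$ matrix,

$$2|(1-\Pi)D_j\Pi|^2=|D_j|^2-2\alpha_j^2 .$$

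Equations (A1) and (A3) then improve Eq. (A5) to

$$H_j\ge|D_j|^2+2\beta_j .\tag{C4}$$

The derivative $\partial_P\ell$ depends on $V_t$ only through $\vartheta$. So Eq. (A6) reads $H_j=\langle\alpha_j\,\partial_{x_j}\ln\rho\,|\,x_t=x\rangle$. Expanding the conditional average of $(\partial_{x_j}\ln\rho-6\alpha_j)^2\ge0$ gives $I_j\ge12H_j-36\beta_j$. With Eq. (C4),

$$\tfrac32H_j+\tfrac14I_j\ge\tfrac92H_j-9\beta_j\ge\tfrac92|D_j|^2\ge\tfrac98|\partial_jQ|^2 .$$

Write $\tilde L=\frac32\tilde L-\frac12\tilde L$. Apply Eq. (C2) to the first term and Eq. (C3) to the second, and then use Eq. (C1):

$$\tilde L\le\int_0^\tau\Big(\frac3{2\sqrt2}\|v\|\,\|\nabla Q\|-\frac{9\kappa}8\|\nabla Q\|^2\Big)dt\le\int_0^\tau\frac{\|v\|^2}{4\kappa}\,dt .$$

This is Eq. (15). ∎

## Appendix D: Asymptotics of the optimal protocol

A particle diffusing across fine shears feels a strain that is nearly white in time, as in the Kraichnan model [17]. Shears in a related central-limit regime are used in [18] to construct non-unique solutions. We make the picture precise with a corrector, as in periodic homogenization and Zvonkin's transformation [19].

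Write $\hat q=q/|q|$ and define

$$u(y)=\nabla^\perp\psi=-\sum_q\hat q^\perp\sin(q\cdot y),\qquad\eta(y)=-\frac1\kappa\sum_q\frac{\hat q^\perp\sin(q\cdot y)}{|q|^2},$$

so that $\kappa\Delta\eta=-u$. Equation (16) reads

$$v_K=\chi(x)\,u(Kx)+K^{-1}w(x)\,\psi(Kx),$$

where $w=p^{-1}\nabla^\perp(p\chi)$ is smooth and compactly supported. The mean of $|u|^2$ over a period is 2. Integrating the oscillating terms by parts gives $\dot S=\dot S_0+O(K^{-1})$.

Let $\zeta(x)=K^{-2}\chi(x)\eta(Kx)$ and $\mathcal L=\kappa\Delta+F\cdot\nabla$. The terms of order one cancel in $v_K+\mathcal L\zeta$, leaving

$$F+\mathcal L\zeta=-\gamma x+\sum_{l=1}^3K^{-l}r_l(x,Kx).$$

Each $r_l(x,y)$ is smooth, independent of $K$, compactly supported in $x$ and periodic in $y$.

Set $\tilde V_t=(1+\nabla\zeta(x_t))V_t$, and note that $\nabla\zeta=O(K^{-1})$. Itô's formula gives

$$d\tilde V=\nabla(F+\mathcal L\zeta)\,V\,dt+\sigma\sum_j(\partial_j\nabla\zeta)\,V\,dW_j .$$

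Evaluating all fields at $(x,y)=(x_t,Kx_t)$, this becomes

$$d\tilde V=\big[-\gamma+\nabla_yr_1+O(K^{-1})\big]\tilde V\,dt+\sum_j\big[B_j+O(K^{-1})\big]\tilde V\,dW_j,$$

$$B_j=\frac{\sigma\chi(x)}\kappa\sum_q\hat q_j\sin(q\cdot y)\,\hat q^\perp\hat q^{\,T}.$$

The error bounds are deterministic and uniform in time. The direction $n=\tilde V/|\tilde V|$ is thus an Itô process whose coefficients are bounded uniformly for large $K$. The drift of $\ln|\tilde V|$ is $-\gamma+g(x_t,n_t,Kx_t)+O(K^{-1})$, where

$$g(x,n,y)=n\cdot(\nabla_yr_1)n+\frac12\sum_j\big(|B_jn|^2-2(n\cdot B_jn)^2\big).$$

We now average $g$ over $y$. The first term has mean zero, and the four sines are mutually orthogonal. If $\phi_q$ is the angle between $n$ and $q$, the mean is

$$\bar g=\frac{\chi^2}{2\kappa}\sum_q\cos^2\phi_q\,\cos2\phi_q=\frac{\chi^2}{2\kappa}\sum_q\Big(\frac14+\frac12\cos2\phi_q+\frac14\cos4\phi_q\Big)=\frac{\chi^2}{2\kappa}.$$

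The last step holds because the four directions are spaced by $\pi/4$. In particular, $\bar g$ does not depend on $n$.

To justify the averaging, let $g_2(x,n,y)$ be the periodic solution of $\kappa\Delta_yg_2=g-\bar g$ with zero mean in $y$. It is smooth and compactly supported in $x$, and $F$ is bounded on its support uniformly in $K$. By Itô's formula, $K^{-2}g_2(x_t,n_t,Kx_t)$ has drift $g-\bar g+O(K^{-1})$. Hence

$$\int_0^\tau\langle g-\bar g\rangle\,dt=O(\tau K^{-1}+K^{-2}).$$

Since $x_t$ has density $p$ at all times, $\langle\bar g\rangle=\dot S_0/4$. Also $\ln|\tilde V_t|=\ln|V_t|+O(K^{-1})$. This proves Eq. (17), and letting $\tau\to\infty$ gives $\lambda_1=\dot S_0/4-\gamma+O(K^{-1})$.

The lower bounds in Eq. (18) follow from Eq. (15). For the upper bounds, scale $\chi$ so that $\dot S_0$ exceeds $4(L/\tau+\gamma)$, respectively $4\gamma$, by an arbitrarily small amount, and then take $K$ large. ∎
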